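# The cost of an unknown location curve: sup-norm rates for the error density in semiparametric mixtures of regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixture of regressions of Werner, Holzmann and Vandekerkhove, one component is known up to scale and the other has an unknown symmetric density $f_x$ centred at a curve $\mu(x)$. We show that $f_x$ cannot in general be estimated as well as if $\mu$ were known. Let the parameter functions be $\alpha$-Hölder on $[0,1]^d$, and let $f_x(y)$ be $s$-Hölder in $y$ and $\beta$-Hölder in $x$, where $\alpha\le\beta\le\infty$. Suppose that $\mu$ stays away from zero, that third moments are bounded, and that the characteristic function of $f_x$ is bounded below at low frequencies. Up to logarithmic factors, the minimax sup-norm risk is then at least $n^{-s/\kappa}$, where
$$\kappa=\max\big\{\max(2s+1,2)+sd/\beta,\ \min(2s+1,2)+d/\alpha\big\}.$$
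For a regular known component this rate is attained if $s\le2$ or $\beta=\alpha$. The result extends to ordinary regression with symmetric errors. If the characteristic functions are positive everywhere, the smoothness below which an unknown location slows the rate is unchanged, although some rates become faster.

**Keywords and phrases:** error density, minimax lower bound, percolation, semiparametric mixture, uniform rates of convergence.

## 1. Introduction

Mixtures of regressions are often fitted in order to assign observations to regimes. The posterior probabilities used for this depend on the component densities, so in a semiparametric model the error density must be estimated along with the regression curves. Bordes et al. (2006) studied the mixture of a known and a symmetric distribution without covariates. Bordes et al. (2013) treated linear regressions with one known component, and Butucea et al. (2017) allowed nonparametric dependence on covariates.

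Werner, Holzmann and Vandekerkhove (2020), henceforth WHV, consider a model whose local parameter consists of a proportion $p(x)$, a scale $\sigma(x)$, a location $\mu(x)$ and a symmetric density $f_x$. They estimate the first three in the sup-norm at the regression rate $(\log n/n)^{\alpha/(2\alpha+d)}$ of Stone (1982). They do not estimate $f_x$. The best possible extension of their result would give for $f_x$ the *oracle rate*, which applies when $p,\sigma,\mu$ are known.

For ordinary regression, Efromovich (2005) showed that oracle performance in $L_2$ is possible when the regression function and the error density are sufficiently smooth. Plancade (2009) gave pointwise upper bounds for estimators based on residuals. Lower bounds reflecting the unknown regression function exist for the error variance, see Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). We know of no earlier determination of the minimax rate for the density when the oracle rate fails.

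Here we find that rate, up to logarithms, under the assumptions of Section 2. The lower bound holds for every smoothness $s$ of $f_x$. The matching upper bound holds for $s\le2$, and for all $s$ if, as in WHV, $f_x$ and $\mu$ are equally smooth in $x$. In the latter case the oracle exponent is attainable exactly when
$$s\ge\frac{\alpha+d}{2\alpha+d},$$
and there are up to three further regimes below this threshold. The threshold is the same under the condition of WHV that all characteristic functions are strictly positive. Under that condition we obtain the exact exponent for $s\ge(2\alpha+d)/(4\alpha+d)$, and only bounds for smaller $s$.

The main construction adds a short wave packet to a smooth density and makes the location curve random. The presence of the packet may be detectable, but its sign is not. Random regression functions also appear in the variance lower bounds cited above. Matching of shift-invariant moments is familiar from multi-reference alignment (Bandeira et al., 2020). Our shifts come from a continuous curve and are dependent, which we handle by an argument in the spirit of disagreement percolation (van den Berg and Maes, 1994). The estimators use the moment function of WHV and, for $s<1/2$, smoothing along candidate curves as in Juditsky et al. (2009).

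Section 2 states the model, Section 3 treats identification, and Section 4 defines the estimators. The minimax rate is given in Section 5, and positive characteristic functions are considered in Section 6. Section 7 contains the general result behind the lower bounds. Proofs are collected in Sections 8–10.

## 2. The model and the parameter classes

We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$. The covariate has density $\ell$ on $I=[0,1]^d$, and the response has conditional density
$$q(y|x)=(1-p(x))\,\bar f_{\sigma(x)}(y)+p(x)\,f_x(y-\mu(x)),\qquad \bar f_\sigma=\sigma^{-1}\bar f(\cdot/\sigma).\tag{2.1}$$
Write $\theta=(p,\sigma,\mu)$ and $\gamma=(\theta,\ell,f)$. Let $\bar\varphi$ and $\varphi_x$ be the characteristic functions of $\bar f$ and $f_x$. Fix compact intervals $U_p\subset(0,1)$ and $U_\sigma,U_\mu\subset(0,\infty)$ with nonempty interiors, and put $t_*=\pi/\min U_\mu$.

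Let $\lfloor a\rfloor$ be the largest integer strictly below $a$. A function belongs to $\mathcal H(a,L)$ if its derivatives of orders $0,\dots,\lfloor a\rfloor$ are bounded by $L$, and those of order $\lfloor a\rfloor$ are $(a-\lfloor a\rfloor)$-Hölder with constant $L$.

**Assumption 1.** The known density $\bar f$ is even and Lipschitz, with finite third absolute moment. The function $\bar\varphi$ is infinitely differentiable on $(0,\infty)$. The first two $\sigma$-derivatives of $\bar f_\sigma(y)$ are bounded on $U_\sigma\times\mathbb R$.

Normal and Laplace densities qualify. Only the upper bounds use this assumption.

**Assumption 2.** For $\alpha,s>0$, $\beta\in[\alpha,\infty]$ and a constant $B$, the following hold.

- **(F1)** The functions $p,\sigma,\mu,\ell$ lie in $\mathcal H(\alpha,B)$ and take values in $U_p,U_\sigma,U_\mu,[1/B,B]$, respectively.
- **(F2)** Each $f_x$ is an even density in $\mathcal H(s,B)$ with $\int|y|^3f_x(y)\,dy\le B$.
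- **(F3)** The map $x\mapsto f_x(y)$ lies in $\mathcal H(\beta,L(y))$ for some $L$ with $L\le B$ and $\int L\le B$. For $\beta=\infty$ we require instead that $f_x$ does not depend on $x$.
- **(F4)** $\varphi_x(t)\ge1/B$ for $x\in I$ and $0\le t\le t_*$.

Let $\Gamma$ be the class of such $\gamma$, and $\Gamma_+$ the subclass on which $\varphi_x(t)>0$ for all $x,t$. If $\beta=\alpha$, $U_p\subset(1/2,1)$ and $\bar f$ is normal, every member of $\Gamma_+$ satisfies the model conditions (M1)–(M3) of WHV. We study
$$\mathcal R_n(\Gamma)=\inf_{\hat f}\ \sup_{\gamma\in\Gamma}\ \mathbb E_\gamma\sup_{x\in I,\,y\in\mathbb R}|\hat f_x(y)-f_x(y)|.$$
With $D_\mu=d/\alpha$ and $D_f=sd/\beta$, put
$$\kappa_0=2s+1+D_f,\qquad \kappa=\max\big\{\max(2s+1,2)+D_f,\ \min(2s+1,2)+D_\mu\big\}.\tag{2.2}$$
The oracle rate is the usual anisotropic rate $n^{-s/\kappa_0}$, up to logarithms.

Constants $c,C$ and those implied by $\lesssim$ do not depend on $n$ or $\gamma$, and $n$ is taken large. A bound holds *with high probability* (w.h.p.) if for every $r>0$ it fails with probability at most $n^{-r}$, uniformly in $\gamma$, with a constant depending on $r$. This property is preserved when polynomially many bounds with common constants are combined.

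## 3. Stable identification

The conditional mean of $Y$ is $p\mu$, and its conditional characteristic function is
$$\psi_x(t)=(1-p)\bar\varphi(\sigma t)+p\,e^{it\mu}\varphi_x(t),\tag{3.1}$$
where we suppress the argument $x$ of $\theta$. The moment function of WHV,
$$H(y,t,\theta)=\sin(t(y-\mu))+(1-p)\bar\varphi(\sigma t)\sin(t\mu),$$
therefore satisfies
$$\mathbb E_\gamma[H(Y,t,\tilde\theta)\mid X=x]=p\varphi_x(t)\sin(t(\mu-\tilde\mu))+\big[(1-\tilde p)\bar\varphi(\tilde\sigma t)-(1-p)\bar\varphi(\sigma t)\big]\sin(t\tilde\mu).\tag{3.2}$$
Their identification argument evaluates this expression at $t=\pi/\tilde\mu$, and (F4) makes the argument quantitative. Fix $t_0>0$ such that $t_0\max U_\mu\le\pi/2$ and $\bar\varphi'<0$ on $t_0U_\sigma$. This is possible since $\bar\varphi''(0)<0$.

**Lemma 3.1** (Stability). *Let Assumption 1 hold, and let $\gamma,\tilde\gamma\in\Gamma$ and $x\in I$. If $|p\mu-\tilde p\tilde\mu|\le\eta$ at $x$ and $|\psi_x-\tilde\psi_x|\le\eta$ on $[t_0,t_*]$, then*
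$$\|\theta(x)-\tilde\theta(x)\|+\sup_{[t_0,t_*]}|\varphi_x-\tilde\varphi_x|\lesssim\eta.$$

## 4. Estimation methodology

Assumptions 1 and 2 are in force in this section. Put
$$\delta=\Big(\frac{\log n}{n}\Big)^{1/(2+D_\mu)},\quad T=\Big(\frac n{\log n}\Big)^{1/\kappa},\quad \epsilon=T^{-s},\quad h_\mu=T^{-1/\alpha},\quad h_f=T^{-s/\beta}.$$
The *grid of mesh $h$* is the partition of $I$ into dyadic cubes with side in $(h/2,h]$.

Condition (F2) gives $f_x(y)^{1+1/(s\wedge1)}|y|^3\lesssim1$. Hence $f_x(y)\le1/n$ for $|y|\ge n^{C}/2$ with a suitable $C$, and we set all statistics indexed by $y$ to zero for $|y|>n^C$. Density estimates are truncated to $[0,B]$. Selections from $\Gamma$ are made within a countable subset that is dense in the sup-norm, which ensures measurability.

### 4.1. A pilot estimator

**Lemma 4.1** (Piecewise polynomials). *Let $Z$ be a function of $(X,Y)$ with $|Z|\le b$ and $\mathbb E(Z^2|X)\le v$. Suppose that $|\mathbb E(Z|X)-m(X)|\le\eta$ for some $m\in\mathcal H(a,C)$, and that $nh^d\ge\log^2n$. The least squares fit $\hat m$ of degree $\lfloor a\rfloor$ on the grid of mesh $h$ satisfies, w.h.p.,*
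$$\|\hat m-m\|_\infty\lesssim\eta+h^a+\Big(\frac{v\log n}{nh^d}\Big)^{1/2}+\frac{b\log n}{nh^d}.$$
*For constant $m$, the fit of degree zero satisfies this bound without the term $h^a$.*

**Lemma 4.2** (Pilot). *There is an estimator $\hat\gamma\in\Gamma$ such that, w.h.p.,*
$$\|\hat\theta-\theta\|_\infty+\|\hat\ell-\ell\|_\infty+\sup_{x\in I,\ t\in[t_0,t_*]}|\hat\varphi_x(t)-\varphi_x(t)|\lesssim\delta.$$

Thus under (F4) the rate of WHV holds uniformly in $f$.

### 4.2. Corrected residuals for $s\ge1/2$

Split the sample into three parts of comparable size and compute the pilot from the first. Let $K$ be an even Lipschitz kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. With all pilot functions evaluated at $X$, put
$$K_y(z)=\tfrac T2\big[K(T(z-y))+K(T(z+y))\big],\qquad \bar K(\sigma)=\int K_y(z)\bar f_\sigma(z+\hat\mu)\,dz,$$
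$$Z_1=\hat p^{-1}\big[K_y(Y-\hat\mu)-(1-\hat p)\bar K(\hat\sigma)\big].$$
On the second part, regress $Z_1$ on $X$ as in Lemma 4.1, with $a=\beta$ and $h=h_f$. Do this for $y\in n^{-2}\mathbb Z$ and extend by rounding $y$. Call the result $\hat f^{(1)}_x(y)$.

A one-step correction removes the first-order effect of the pilot. Define
$$\begin{pmatrix}\xi_\mu\\ \xi_p\\ \xi_\sigma\end{pmatrix}=G^{-1}\begin{pmatrix}H(Y,\pi/\hat\mu,\hat\theta)\\ \epsilon^{-1}\sin(\epsilon Y)-\hat p\hat\mu\\ H(Y,t_0,\hat\theta)\end{pmatrix},$$
where
$$G=\begin{pmatrix}\hat p\,\hat\varphi_X(\pi/\hat\mu)\,\pi/\hat\mu&0&0\\ \hat p&\hat\mu&0\\ \hat p\,\hat\varphi_X(t_0)\,t_0&\bar\varphi(\hat\sigma t_0)\sin(t_0\hat\mu)&-(1-\hat p)t_0\bar\varphi'(\hat\sigma t_0)\sin(t_0\hat\mu)\end{pmatrix}.$$
The final estimator is obtained in the same way from the third part, with responses
$$Z_2=Z_1-\hat p^{-1}\big[\xi_p\big(\hat f^{(1)}_X(y)-\bar K(\hat\sigma)\big)+\xi_\sigma(1-\hat p)\bar K'(\hat\sigma)\big].$$

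### 4.3. Joint fitting for $s<1/2$

Here $\delta$ is much larger than $1/T$, so the pilot residuals are too inaccurate. Call the cubes $J$ of the grid of mesh $h_\mu$ *cells*. Call the cubes $\Lambda$ of the grid of mesh $\eta h_f$ *blocks*, where $\eta>0$ is a small constant. Every block is a union of cells.

Let $\mathcal P$ be a bounded set of polynomials of degree at most $\lfloor\alpha\rfloor$ that contains all Taylor polynomials of members of $\mathcal H(\alpha,B)$. For $P\in\mathcal P$, define
$$\hat F_J(P,y)=\frac T{n|J|}\sum_{X_i\in J}K\big(T(Y_i-P(X_i)-y)\big)-\frac1{|J|}\int_J\hat\ell(1-\hat p)\bar f_{\hat\sigma}(y+P)\,dx,$$
$$F_J(P,y;\tilde\mu,\tilde f)=\frac1{|J|}\int_J\hat\ell\,\hat p\,\tilde f_x(y+P-\tilde\mu)\,dx,\qquad \hat M_\Lambda(\tilde\mu)=\frac1{n|\Lambda|}\sum_{X_i\in\Lambda}\sin\frac{\pi Y_i}{\tilde\mu(X_i)}.$$
For a sufficiently large constant $C_*$, select a pair $(\tilde\mu,\tilde f)$ allowed by $\Gamma$ such that
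$$\|\tilde\mu-\hat\mu\|_\infty\le C_*\delta,\qquad \sup_{J,P,y}|\hat F_J(P,y)-F_J(P,y;\tilde\mu,\tilde f)|\le C_*\epsilon,\tag{4.1}$$
$$\max_\Lambda|\hat M_\Lambda(\tilde\mu)|\le C_*/T.\tag{4.2}$$
The estimator is $\tilde f$, or zero if there is no such pair. Constraint (4.1) controls the shape of the density, and (4.2) controls its centre.

## 5. Optimal rate of convergence in the supremum norm

**Theorem 5.1** (Main result: Minimax rate). *Let $\alpha,s>0$ and $\beta\in[\alpha,\infty]$.*

*(i) If $B$ is sufficiently large, then $\mathcal R_n(\Gamma)\ge n^{-s/\kappa}(\log n)^{-C}$. This already holds for estimating a single value $f_{x_0}(0)$, with $p,\sigma,\ell$ known and the component labels observed.*

*(ii) If Assumption 1 holds, and $s\le2$ or $\beta=\alpha$, then $\mathcal R_n(\Gamma)\lesssim(\log n/n)^{s/\kappa}$.*

From (2.2), $\kappa=\kappa_0$ if and only if
$$s\ge s_*:=\frac{1+d/\alpha}{2+d/\beta}.\tag{5.1}$$
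There are four regimes.

| Range | $\kappa$ | What limits the rate |
|---|---|---|
| $s\ge s_*$ | $2s+1+D_f$ | density estimation with $\mu$ known |
| $1/2\le s\le s_*$ | $2+D_\mu$ | locating $\mu$ from the smooth part of $f_x$ |
| $s<1/2$, $D_\mu-D_f\ge1-2s$ | $2s+1+D_\mu$ | finding a narrow feature within one cell |
| $s<1/2$, $D_\mu-D_f<1-2s$ | $2+D_f$ | centring an oscillation to within half a period |

In the second regime the rate is $\delta^s$ up to logarithms, so the error bound for plugging in a regression estimate cannot be improved polynomially. In the last two regimes the rate is polynomially faster than $\delta^s$.

**Corollary 5.2** (Ordinary regression). *Let $Y=\mu(X)+\varepsilon$, with $\mu\in\mathcal H(\alpha,B)$, $\ell$ as in (F1), and conditional error densities satisfying (F2) and (F3). Both bounds of Theorem 5.1 hold, under the same restrictions on $B,s,\beta$.*

For example, take symmetric errors independent of $X$ and $s=2$. Up to logarithms the rate is $n^{-2/5}+n^{-2\alpha/(2\alpha+d)}$. The familiar exponent $2/5$ is therefore attainable if and only if $\alpha\ge d/3$.

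## 6. Positive characteristic functions

Positivity of $\varphi_x$ excludes the sign changes used in Theorem 5.1(i). Put $D=D_\mu-D_f$ and
$$\kappa_+=\kappa_0+\max\big\{0,\ \min(D+1-2s,\ D/2,\ 2s)\big\}.$$

**Theorem 6.1** (Main result: Positive characteristic functions). *Let $\alpha,s>0$ and $\beta\in[\alpha,\infty]$.*

*(i) If $B$ is sufficiently large, then $\mathcal R_n(\Gamma_+)\ge n^{-s/\kappa_+}(\log n)^{-C}$.*

*(ii) If Assumption 1 holds and $s<1/2$, then $\mathcal R_n(\Gamma_+)\lesssim(\log n/n)^{s/(2s+1+D_\mu)}$.*

The inequality $s<s_*$ means $D>2s-1$, and it implies $D>0$ because $\beta\ge\alpha$. Hence $\kappa_+>\kappa_0$ exactly when $s<s_*$. Under the conditions of Theorem 5.1(ii), three conclusions follow.

- The threshold (5.1) for the oracle exponent is also exact for $\Gamma_+$.
- If $D\le4s-2$, then $\kappa_+=\kappa$ and the two classes have the same minimax exponent. For $\beta=\alpha$ this is the range $s\ge(2\alpha+d)/(4\alpha+d)$.
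- In the fourth regime of Section 5, positivity improves the rate polynomially.

**Remark 1.** We do not determine the exponent for $\Gamma_+$ when $D>4s-2$, nor the exact logarithmic factors. Our estimators use the smoothness indices, and we make no claim that (4.1)–(4.2) can be solved efficiently.

## 7. Wave packets under a random location curve

In this section $T$ is a free parameter with $n^c\le T\le n$, and $k=\lceil\log n\rceil$. Let
$$f_0(y)=\frac8{3\pi}(1+y^2)^{-3},\qquad \varphi_0(t)=(1+|t|+t^2/3)e^{-|t|},$$
so that $\varphi_0$ is the characteristic function of $f_0$. Fix an even Schwartz function $w$ with $w(0)=1$ whose Fourier transform is nonnegative and supported in $[-1,1]$. The wave packet
$$g(y)=T^{-s}\,w\Big(\frac{Ty}{2k}\Big)\cos(Ty)$$
has a nonnegative Fourier transform supported in $\{t:\ ||t|-T|\le T/(2k)\}$. In particular $\int g=0$. Direct calculation gives $g\in\mathcal H(s,C)$ and
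$$g(0)=T^{-s},\qquad |g|+T^{-1}|g'|\lesssim T^{-s}f_0,\qquad \int g^2/f_0\lesssim kT^{-2s-1}.\tag{7.1}$$

Divide $I$ into cells of side $h$, where $1/h$ is an integer. Let $\phi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)=1$. Put $A=2^{d+3}k^4/T$. Let the $U_j$ be independent, each a sum of $k^3$ independent uniform variables on $[-A/k^3,A/k^3]$, and define
$$v_U(x)=\sum_jU_j\,\phi(x/h-j).$$
Then $|v_U|\le A$ and $v_U\in\mathcal H(\alpha,CAh^{-\alpha})$. On each cell, $v_U$ depends only on the variables at the $2^d$ vertices of that cell.

Let $\chi:I\to[0,1]$ be measurable, and let $N$ be the number of cells on which it does not vanish identically. For $\tau\in\{-1,0,1\}$, consider $n$ observations from
$$Y=v_U(X)+\varepsilon,\qquad X\text{ uniform on }I,\qquad \varepsilon\mid X\sim f_0+\tau\chi(X)g.$$
Let $\mathbb P^\tau$ be their joint law, averaged over $U$.

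**Theorem 7.1** (Undetectable sign). *Suppose $nh^d\ge k^2$, and put $m=2nh^d$ and $\lambda=(1+mk/T)T^{-2s}$. Assume*
$$mA^2+\lambda\le k^{-10}.\tag{7.2}$$
*(i) Then $\|\mathbb P^1-\mathbb P^{-1}\|_1\to0$.*

*(ii) If also $N\lambda^2\le k^{-17}$, then $\|\mathbb P^1-\mathbb P^0\|_1\to0$.*

Condition (7.2) restricts only the information in a single cell. Part (i) says that pooling polynomially many cells still does not reveal the sign.

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bandeira, A. S., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning 2*, 25–75.

Bordes, L., C. Delmas, and P. Vandekerkhove (2006). Semiparametric estimation of a two-component mixture model where one component is known. *Scandinavian Journal of Statistics 33*, 733–752.

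Bordes, L., I. Kojadinovic, and P. Vandekerkhove (2013). Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. *Electronic Journal of Statistics 7*, 2603–2644.

Butucea, C., R. Ngueyep Tzoumpe, and P. Vandekerkhove (2017). Semiparametric topographical mixture models with symmetric errors. *Bernoulli 23*, 825–862.

Efromovich, S. (2005). Estimation of the density of regression errors. *Annals of Statistics 33*, 2194–2227.

Juditsky, A. B., O. V. Lepski, and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. *Annals of Statistics 37*, 1360–1404.

Ornstein, D. and L. Sucheston (1970). An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics 41*, 1631–1639.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. *Mathematical Methods of Statistics 18*, 341–374.

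Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics 48*, 3589–3618.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–1053.

van den Berg, J. and C. Maes (1994). Disagreement percolation in the study of Markov fields. *Annals of Probability 22*, 749–763.

Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics 36*, 646–664.

Werner, H., H. Holzmann, and P. Vandekerkhove (2020). Adaptive estimation in the supremum norm for semiparametric mixtures of regressions. *Electronic Journal of Statistics 14*, 1816–1871.

## 8. Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* We may assume $\mu\le\tilde\mu$. Replacing $\gamma$ by $\tilde\gamma$ makes the left side of (3.2) zero and changes it by at most $\eta$. So the right side is at most $\eta$ in absolute value on $[t_0,t_*]$.

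At $t=\pi/\tilde\mu$, (F4) gives $\sin(\pi(\tilde\mu-\mu)/\tilde\mu)\lesssim\eta$. The argument of the sine lies in $[0,\pi-c]$, hence $\tilde\mu-\mu\lesssim\eta$. The conditional means now give $|p-\tilde p|\lesssim\eta$. Taking $t=t_0$ yields $|\bar\varphi(\sigma t_0)-\bar\varphi(\tilde\sigma t_0)|\lesssim\eta$, and so $|\sigma-\tilde\sigma|\lesssim\eta$. Finally, solve (3.1) for $\varphi_x$. □

*Proof of Lemma 4.1.* The argument is standard. Use a polynomial basis rescaled to each cube. By Bernstein's inequality, w.h.p. every cube contains of order $nh^d$ design points and the normalized Gram matrices have eigenvalues bounded below. The fit then reproduces polynomials, and its coefficients are linear in the responses with weights $O(1/(nh^d))$. Taylor's formula bounds the conditional bias by $C(\eta+h^a)$. Bernstein's inequality, applied to each coefficient given the design, yields the other two terms. □

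*Proof of Lemma 4.2.* By (F1), (F3) and Assumption 1, the real and imaginary parts of $x\mapsto\psi_x(t)$ lie in $\mathcal H(\alpha,C)$ for $t\in[t_0,t_*]$. They are also uniformly Lipschitz in $t$. Lemma 4.1 with $h=\delta^{1/\alpha}$, applied to $\cos(tY)$ and $\sin(tY)$ on a grid of spacing $1/n$ in $t$, estimates $\psi$ uniformly to within $C\delta$.

The same accuracy is obtained for $p\mu$ from $Z=\delta^{-1}\sin(\delta Y)$, for which $b=1/\delta$, $v\lesssim1$ and $\eta\lesssim\delta^2$. It is obtained for $\ell$ by projecting the empirical design measure on the same piecewise polynomials, again by Taylor's formula and Bernstein's inequality.

Let $\hat\gamma\in\Gamma$ minimize the largest sup-distance to these three estimates, up to an error $\delta$. The triangle inequality and Lemma 3.1 give the claim. □

## 9. Proofs of Theorems 5.1 and 6.1

### 9.1. Lower bounds

Take $p,\sigma$ constant, $\ell=1$, and $\mu_0$ in the interior of $U_\mu$. A labelled sample from (2.1) can be generated from an ordinary regression sample by a randomization that does not depend on $(\mu,f)$. It therefore suffices to treat ordinary regression.

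By Le Cam's inequality the risk is at least $cT^{-s}$ whenever two priors satisfy the following: their sample laws have $L_1$-distance tending to zero, and they fix values of $f_{x_0}(0)$ at least $T^{-s}$ apart. We give four such pairs.

Let $x_0$ be the centre of $I$ and $h_f=T^{-s/\beta}$. Let $\chi$ and $\chi_1$ be fixed smooth bumps with values in $[0,1]$, rescaled by $h_f$ around $x_0$, with $\chi(x_0)=1$ and $\chi_1=1$ on the support of $\chi$. For $\beta=\infty$ take $\chi=\chi_1=1$. By (7.1), the densities $f_0+\tau\chi(x)g$ satisfy (F2)–(F4) for large $B$, with $L=Cf_0$. For $\tau\ge0$ their characteristic functions are positive.

*(a) The oracle bound.* Take $\mu=\mu_0$ and compare $f_0$ with $f_0+\chi g$. The chi-square divergence per observation is $O(h_f^dkT^{-2s-1})$. This is $o(1/n)$ for $T=(nk^2)^{1/\kappa_0}$. Both parameters lie in $\Gamma_+$.

*(b) Half a period.* Let $s<1/2$ and $g_1(y)=T^{-s}w(y)\cos(Ty)$. Compare
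$$(\mu_0,\ f_0+\chi g_1)\qquad\text{with}\qquad(\mu_0+\pi\chi_1/T,\ f_0-\chi g_1).$$
The densities are admissible for the same reasons as before, and the second location is admissible because $T^{-1}\le h_f^\alpha$. Since
$$-g_1(y-\pi/T)=T^{-s}w(y-\pi/T)\cos(Ty),$$
the two conditional densities differ by at most $CT^{-1}f_0(y-\mu_0)$. They agree for $x$ outside the support of $\chi_1$. The divergence per observation is thus $O(h_f^dT^{-2})$, which is $o(1/n)$ for $T=(nk)^{1/(2+D_f)}$.

For the other two pairs take $\mu=\mu_0+v_U$, with
$$h\asymp k^{C_0}T^{-D_*/d},\qquad T=(nk^{C_1})^{1/\kappa_*},\qquad C_0=18+5/\alpha,\qquad C_1=C_0d+20.$$
The exponents will satisfy
$$0<D_*\le D_\mu,\qquad 1+D_*\le\kappa_*\le\min(2s+1,2)+D_*.\tag{9.1}$$
Then $A\le h^\alpha$, so $\mu$ is admissible, and $nh^d\ge k^2$. Moreover
$$mA^2\lesssim k^{C_0d+8-C_1},\qquad\lambda\lesssim T^{-2s}+k^{C_0d+1-C_1},$$
so (7.2) holds.

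*(c) The sign of the packet.* Take $D_*=D_\mu$ and $\kappa_*=\min(2s+1,2)+D_\mu$. Compare $f_0+g$ with $f_0-g$, and apply Theorem 7.1(i) with $\chi$ replaced by $1$. Together, (a)–(c) prove Theorem 5.1(i).

*(d) The presence of the packet.* For Theorem 6.1(i) we may assume, by (a), that $\kappa_+>\kappa_0$, so that $D>0$. Take
$$D_*=\min(D_\mu,D_f+4s),\qquad \kappa_*=\min\{2+D_*,\ 2s+1+(D_*+D_f)/2\}=\kappa_+.$$
These satisfy (9.1). Since $D_*>D_f$, we have $h\le h_f$ and $N\lesssim(h_f/h)^d$. Therefore
$$N\lambda^2\lesssim k^{-C_0d}\,T^{D_*-D_f-4s}+n^2k^{C_0d+2}\,T^{-4s-2-D_*-D_f}\lesssim k^{-18}.$$
Theorem 7.1(ii) now applies to $f_0$ and $f_0+\chi g$, which are both allowed in $\Gamma_+$. □

### 9.2. Upper bound for $s\ge1/2$

We have $\delta^{s\wedge2}\le\epsilon$. For $s\le2$ this follows from $\kappa\ge2+D_\mu$. For $s>2$ and $\beta=\alpha$ it follows from $\kappa\ge s(2+D_\mu)$.

Condition on a pilot satisfying Lemma 4.2. Since $K_y$ and $f_x$ are even, for $|u|\lesssim\delta$ we have
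$$\int K_y(z)f_x(z-u)\,dz=\int K_y(z)\,\frac{f_x(z-u)+f_x(z+u)}2\,dz=f_x(y)+O(\epsilon+\delta^{s\wedge2}).$$
The function $\bar K$ and its first two derivatives are bounded. It follows that
$$\mathbb E(Z_1|X=x)=f_x(y)+\hat p^{-1}\big[(p-\hat p)(f_x(y)-\bar K(\hat\sigma))+(\sigma-\hat\sigma)(1-\hat p)\bar K'(\hat\sigma)\big]+O(\epsilon).\tag{9.2}$$
Further, $|Z_1|\lesssim T$, $\mathbb E(Z_1^2|X)\lesssim T$ and $nh_f^d\ge T^{2s+1}\log n$. Lemma 4.1 gives $\|\hat f^{(1)}-f\|_\infty\lesssim\epsilon+\delta$ w.h.p. Condition on such an $\hat f^{(1)}$ as well.

The matrix $G$ is bounded and triangular, with diagonal bounded away from zero, so $G^{-1}$ is bounded. Expand (3.2) and $p\mu$ at the pilot, and use Lemma 4.2 and $|\epsilon^{-1}\sin(\epsilon Y)-Y|\le\epsilon^2|Y|^3$. This gives
$$\mathbb E\big[(\xi_\mu,\xi_p,\xi_\sigma)\mid X\big]=(\mu-\hat\mu,\ p-\hat p,\ \sigma-\hat\sigma)+O(\delta^2+\epsilon^2).$$
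By (9.2),
$$\mathbb E(Z_2|X=x)=f_x(y)+O\big(\epsilon+\delta(\epsilon+\delta)\big)=f_x(y)+O(\epsilon).$$
Since $|Z_2|\lesssim T+1/\epsilon$ and $\mathbb E(Z_2^2|X)\lesssim T$, Lemma 4.1 bounds the final error by $C\epsilon$ w.h.p. The loss is bounded, so the risk bound follows. □

### 9.3. Upper bound for $s<1/2$

A constant shift by half a period reverses the sign of a cosine. The next lemma shows that a polynomial shift which vanishes somewhere cannot reverse the sign of any function. It is an elementary instance of the overlap principle behind the zero–two law of Ornstein and Sucheston (1970).

**Lemma 9.1.** *Let $X$ take values in a closed cube $J$, with density at least $c/|J|$. Let $\Pi$ be a polynomial of degree at most $\lfloor\alpha\rfloor$ with a zero in $J$, and let $\nu$ be the law of $\Pi(X)$. Every bounded measurable $u:\mathbb R\to\mathbb R$ satisfies*
$$\|u\|_\infty\le C\|u+u*\nu\|_\infty,$$
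*where $C$ depends only on $c,d,\alpha$.*

*Proof.* The case $\Pi=0$ is trivial. Otherwise rescale, reflecting the real line if necessary, so that $J$ is the unit cube, $\Pi(x_0)=0$ and $\Pi(x_1)=\max_J|\Pi|=1$. Equivalence of norms on polynomials bounds the gradient of $\Pi$. For a small constant $c_1$, put
$$x(t,z)=(1-c_1)\big(x_0+t(x_1-x_0)\big)+c_1z,\qquad t\in[0,1],\ z\in J.$$
For every $z$, the function $t\mapsto\Pi(x(t,z))$ is $C$-Lipschitz, starts below $1/4$ and ends above $3/4$. So the preimage of a Borel set $E\subset[1/4,3/4]$ has measure at least $|E|/C$. Integrating over $z$ gives $|\{x\in J:\Pi(x)\in E\}|\ge c_1^d|E|/C$.

Thus $\nu$ dominates a fixed multiple of Lebesgue measure on $[1/4,3/4]$. Both $\nu$ and $\nu*\nu$ then do so on $[5/8,3/4]$, and $\nu-\nu*\nu$ has total variation norm at most $2-c_2$ with $c_2>0$. With $u_1=u+u*\nu$,
$$2u=2u_1-u_1*\nu-u*(\nu-\nu*\nu).$$
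Taking norms gives $c_2\|u\|_\infty\le3\|u_1\|_\infty$. □

We now analyse the estimator of Section 4.3. Since $\kappa=\max(2+D_f,\,2s+1+D_\mu)$,
$$n|J|\gtrsim T^{2s+1}\log n,\qquad n|\Lambda|\gtrsim T^2\log n,\qquad \delta\le T^{-1/2}\le\epsilon.\tag{9.3}$$

*Step 1: The true pair is feasible.* The function $q(\cdot|x)$ is $s$-Hölder. Hence the first term of $\hat F_J(P,y)$ has mean
$$|J|^{-1}\int_J\ell(x)\,q(y+P(x)|x)\,dx+O(\epsilon).$$
Its variance is $O(T/(n|J|))$, and each summand obeys the same bound. By Bernstein's inequality and (9.3), its deviation is $O(\epsilon)$ w.h.p. This holds uniformly, by the Lipschitz property of $K$ and a net of polynomial size in $(P,y)$. Replacing $\ell,p,\sigma$ by their pilots costs $O(\delta)$.

Because $\bar f$ is even, for fixed $\tilde\mu$ the statistic $\hat M_\Lambda(\tilde\mu)$ has mean
$$M_\Lambda(\tilde\mu)=\frac1{|\Lambda|}\int_\Lambda\ell\,p\,\varphi_x(\pi/\tilde\mu)\sin(\pi\mu/\tilde\mu)\,dx.\tag{9.4}$$
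This vanishes at $\tilde\mu=\mu$, and Bernstein's inequality gives $|\hat M_\Lambda(\mu)|\lesssim1/T$ w.h.p. For large $C_*$, the true pair therefore satisfies (4.1)–(4.2) with $C_*/2$ in place of $C_*$, with probability at least $1-1/n$. On this event a pair is selected.

*Step 2: The fitted curve nearly meets the true one in every block.* We claim that $|\hat M_\Lambda(\tilde\mu)-M_\Lambda(\tilde\mu)|\lesssim1/T$ w.h.p., uniformly over admissible $\tilde\mu$ with $\|\tilde\mu-\mu\|_\infty\le2C_*\delta$.

Discretizing Taylor polynomials on cells shows that these functions, restricted to $\Lambda$, have a $C/T$-net with log-cardinality $O((|\Lambda|/|J|)\log n)$. The increment $\sin(\pi Y/\tilde\mu)-\sin(\pi Y/\mu)$ is bounded by $2$ and has conditional second moment $O(\delta^2)$. On the net, Bernstein's inequality bounds the centred increments of $\hat M_\Lambda$ by a multiple of
$$\delta\Big(\frac{\log n}{n|J|}\Big)^{1/2}+\frac{\log n}{n|J|}\lesssim\frac1T.$$
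Passing to the net changes $M_\Lambda$ by $O(1/T)$. It changes $\hat M_\Lambda$ by at most
$$\frac{C}{Tn|\Lambda|}\sum_{X_i\in\Lambda}\min(|Y_i|,T),$$
which is $O(1/T)$ w.h.p., again by Bernstein's inequality. This proves the claim.

For the selected curve, (4.2) now gives $|M_\Lambda(\tilde\mu)|\lesssim1/T$. By (F4), the integrand in (9.4) equals $\tilde\mu-\mu$ times a factor lying between two positive constants. The intermediate value theorem yields a point $x_\Lambda$ in the closed block with
$$|\tilde\mu(x_\Lambda)-\mu(x_\Lambda)|\lesssim1/T.\tag{9.5}$$

*Step 3: Comparison of the densities.* Put $u_x=f_x-\tilde f_x$ and $\|u\|=\sup_x\|u_x\|_\infty$. On a cube of side $h_f$, the map $x\mapsto u_x(y)$ is within $C\epsilon$ of a polynomial. By equivalence of norms, for $x,x'$ in the same block,
$$\|u_x-u_{x'}\|_\infty\le C\epsilon+C\eta\|u\|,\tag{9.6}$$
with $C$ independent of $\eta$. For $\beta=\infty$ the left side is zero.

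Choose $x^*$ with $\|u_{x^*}\|_\infty\ge\|u\|/2$, a block $\Lambda\ni x^*$, and a closed cell $J$ of $\Lambda$ containing $x_\Lambda$. Let $P,\tilde P$ be the Taylor polynomials of $\mu,\tilde\mu$ at $x_\Lambda$, and put
$$\Pi=\tilde P-P-(\tilde\mu-\mu)(x_\Lambda).$$
Then $\Pi(x_\Lambda)=0$, and $|\tilde\mu-\mu-\Pi|\lesssim1/T$ on $J$ by (9.5).

Let $\langle\cdot\rangle$ denote the average over $x\in J$ with weight proportional to $\hat\ell\hat p$. Both the true and the selected pair satisfy (4.1). Compare them at $(P,y)$ and at $(\tilde P,-y)$. Shifts of order $1/T$ change the densities by $O(\epsilon)$, and the densities are even. Hence, uniformly in $y$,
$$\langle f_x(y)\rangle=\langle\tilde f_x(y-\Pi(x))\rangle+O(\epsilon),\qquad \langle f_x(y-\Pi(x))\rangle=\langle\tilde f_x(y)\rangle+O(\epsilon).\tag{9.7}$$
Adding these relations gives $\langle u_x(y)+u_x(y-\Pi(x))\rangle=O(\epsilon)$. Replace $u_x$ by $u_{x^*}$ using (9.6), and apply Lemma 9.1. We obtain $\|u\|\le C'\epsilon+C\eta\|u\|$, with $C$ independent of $\eta$. For small $\eta$ this gives $\|u\|\lesssim\epsilon$. The exceptional events contribute $O(1/n)$ to the risk, and Theorem 5.1(ii) follows. □

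### 9.4. Proofs of Theorem 6.1(ii) and Corollary 5.2

*Proof of Theorem 6.1(ii).* Use the estimator of Section 4.3 with $\kappa$ replaced by $2s+1+D_\mu$. Select from $\Gamma_+$ and omit (4.2). The first and third bounds in (9.3) still hold, so the true pair is feasible as before. Choose $x^*$ as in Step 3 and a cell $J\ni x^*$. With Taylor polynomials at $x^*$ and $\Pi=\tilde P-P$, relations (9.6) and (9.7) remain valid.

A bounded continuous density with nonnegative characteristic function has an integrable characteristic function. Fourier inversion therefore gives
$$\Big|f_x(y)-\frac{f_x(y+v)+f_x(y-v)}2\Big|\le\frac1{2\pi}\int\varphi_x(t)(1-\cos tv)\,dt=f_x(0)-f_x(v),\tag{9.8}$$
and likewise for $\tilde f_x$. Taking $y=0$ in (9.7) and subtracting yields
$$\langle f_x(0)-f_x(\Pi(x))\rangle+\langle\tilde f_x(0)-\tilde f_x(\Pi(x))\rangle\lesssim\epsilon.$$
Both terms are nonnegative, so each is $O(\epsilon)$. Average the first relation in (9.7) over $y$ and $-y$, and apply (9.8) to $\tilde f_x$. This shows $\langle u_x(y)\rangle=O(\epsilon)$ uniformly in $y$. By (9.6), $\|u\|\lesssim\epsilon$ for small $\eta$. □

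*Proof of Corollary 5.2.* Section 9.1 proves the lower bound directly for ordinary regression. For the upper bound, add a large constant to all responses. The location then lies in an interval $U_\mu$ for which $t_*$ is so small that the moment bound forces $\varphi_x\ge1/2$ on $[0,t_*]$. Replace each response, independently with probability $1/4$, by a standard normal variable. The resulting sample follows (2.1) and satisfies Assumptions 1 and 2 with a larger $B$. Apply Theorem 5.1(ii) and average the estimator over the added randomness. □

## 10. Proof of Theorem 7.1

By Chernoff's bound, with probability tending to one no cell contains more than $m$ design points. Fix such a design $x_1,\dots,x_n$. For a cell $J$ and a value $u$ of $U$, define the densities
$$Q^\tau_{J,u}=\prod_{x_i\in J}\big(f_0+\tau\chi(x_i)g\big)\big(y_i-v_u(x_i)\big),\qquad Q_J=\prod_{x_i\in J}f_0(y_i).$$
Their ratio is $\prod_{x_i\in J}(1+a_i+\tau b_i)$, where
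$$a_i=\frac{f_0(y_i-v_u(x_i))}{f_0(y_i)}-1,\qquad b_i=\frac{\chi(x_i)\,g(y_i-v_u(x_i))}{f_0(y_i)}.$$
Under $Q_J$ the pairs $(a_i,b_i)$ are independent and centred. From $|f_0'|\le3f_0$ and (7.1),
$$|a_i|\lesssim A,\qquad |b_i|\lesssim T^{-s}\le\sqrt\lambda,\qquad\sum_{x_i\in J}\mathbb E\,b_i^2\lesssim\lambda.\tag{10.1}$$

### 10.1. One cell

Put $\zeta=k^2\sqrt\lambda\le k^{-3}$. For fixed $u$, the inequalities of Hoeffding and Bernstein show that
$$\Big|\sum a_i\Big|\le k\sqrt m\,A,\qquad\Big|\sum b_i\Big|\le\zeta,\qquad\sum b_i^2\le\zeta^2$$
outside a set of $Q_J$-probability $Ce^{-ck^2}$. These sums depend on $2^d$ coordinates of $u$ and are Lipschitz in them with constant $n^C$. A net of polynomial size thus gives an event $\Omega_J$ on which the doubled bounds hold for all $u$, and $Q_J(\Omega_J^c)\le n^Ce^{-ck^2}$.

By (7.2) and (10.1), the ratio $Q^\tau_{J,u}/Q_J$ has second moment at most $2$ under $Q_J$. The Cauchy–Schwarz inequality gives
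$$Q^\tau_{J,u}(\Omega_J^c)\le k^{-4k}.\tag{10.2}$$

On $\Omega_J$, the sum $S_{J,u}=\sum b_i/(1+a_i)$ is $O(\zeta)$, since it differs from $\sum b_i$ by at most $2(\sum a_i^2\sum b_i^2)^{1/2}$. Expanding logarithms, we find on $\Omega_J$, for all $u$,
$$Q^0_{J,u}=Q_J\big(1+O(k^{-4})\big),\qquad Q^{\pm1}_{J,u}=Q^0_{J,u}\big(1\pm S_{J,u}+O(\zeta^2)\big).\tag{10.3}$$

### 10.2. A few cells

**Lemma 10.1.** *For every set $\mathcal A$ of at most $k$ cells,*
$$\Big\|\mathbb E_U\bigotimes_{J\in\mathcal A}Q^1_{J,U}-\mathbb E_U\bigotimes_{J\in\mathcal A}Q^{-1}_{J,U}\Big\|_1\le k^{-4k}.$$

*Proof.* First consider at most $k$ design points and real numbers $t_i$ with $|\sum t_i|\ge T/2$. Write $\sum_it_iv_U(x_i)=\sum_j\omega_jU_j$. The partition of unity gives $\sum_j\omega_j=\sum_it_i$, and at most $2^dk$ of the $\omega_j$ are nonzero. So $|\omega_j|A/k^3\ge4$ for some $j$. By the form of the law of $U_j$,
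$$\Big|\mathbb E_U\exp\Big(\mathrm i\sum_it_iv_U(x_i)\Big)\Big|\le4^{-k^3}.\tag{10.4}$$

Now expand the likelihood ratio of the observations in $\mathcal A$ as
$$\prod_i(1+a_i+\tau b_i)=\sum_V\prod_{i\in V}(a_i+\tau b_i),$$
where $V$ runs through the subsets of these observations. For fixed $u$ the terms are orthogonal under $\bigotimes Q_J$. By (7.2) and (10.1), the sum over $|V|>k$ has squared $L_2$-norm at most
$$\sum_{r>k}\frac{(Ck^{-9})^r}{r!}\le k^{-9k}.$$
These terms contribute at most $2k^{-9k/2}$ to the norm in the lemma.

Let $|V|\le k$. Multiply the corresponding term by $\prod_{i\in V}f_0(y_i)$, average over $U$, and take the difference between $\tau=1$ and $\tau=-1$. The result is a linear combination, with coefficients bounded by $2$, of at most $3^k$ functions
$$\Phi(y)=\mathbb E_U\Big[\prod_{i\in V_1}g(y_i-v_U(x_i))\prod_{i\in V_2}f_0(y_i-v_U(x_i))\Big]\prod_{i\in V_3}f_0(y_i).$$
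Here $V_1,V_2,V_3$ partition $V$, and **$|V_1|$ is odd**.

Write each factor inside the expectation by Fourier inversion, with frequency $t_i$. The spectral measures are nonnegative, with masses $g(0)\le1$ and $f_0(0)\le1$. For $i\in V_1$, the frequency lies within $T/(2k)$ of $\pm T$. If also $|t_i|\le T/(2k)$ for all $i\in V_2$, then $\sum t_i$ lies within $T/2$ of an odd multiple of $T$, and (10.4) applies. Since $T\ge n^c$,
$$\|\Phi\|_\infty\le4^{-k^3}+k\int_{|t|>T/(2k)}\varphi_0(t)\,dt\le e^{-k^3}.$$
Also $|\Phi|\le C^k\prod_{i\in V}f_0(y_i)$, and $\sqrt{f_0}$ is integrable. The geometric mean of the two bounds gives $\|\Phi\|_1\le C^ke^{-k^3/2}$. There are at most $(n+1)^k\le e^{2k^2}$ such sets $V$, so their total contribution is $o(k^{-4k})$. □

### 10.3. All cells

Split off a part of each cell law that depends on neither $u$ nor $\tau$:
$$\underline Q_J=(1-1/k)\,Q_J\mathbf 1_{\Omega_J},\qquad R^\tau_{J,u}=Q^\tau_{J,u}-\underline Q_J.$$
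By (10.3), $R^\tau_{J,u}$ is nonnegative everywhere and at least $Q_J/(2k)$ on $\Omega_J$. Its mass $\rho_J$ lies in $[1/k,2/k]$ and does not depend on $u$ or $\tau$.

Call two cells adjacent if they share a vertex. Distinct connected components of a set of cells involve disjoint sets of variables $U_j$. Expanding the product over cells, the law of the responses is therefore
$$\sum_{\mathcal S}\ \bigotimes_{J\notin\mathcal S}\underline Q_J\ \otimes\bigotimes_{\mathcal C\text{ component of }\mathcal S}\mathbb E_U\bigotimes_{J\in\mathcal C}R^\tau_{J,U}.$$
This law can be generated in two stages. First draw $\mathcal S$ by including each cell independently with probability $\rho_J$. Given $\mathcal S$, the cells outside $\mathcal S$ and the components of $\mathcal S$ are independent. The former have laws free of $\tau$, and a component $\mathcal C$ has law
$$\bar R^\tau_{\mathcal C}=\mathbb E_U\bigotimes_{J\in\mathcal C}\big(R^\tau_{J,U}/\rho_J\big).$$
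The law of $\mathcal S$ does not depend on $\tau$, so it suffices to compare the conditional laws.

There are at most $n$ cells. Each belongs to at most $9^{dk}$ connected sets of $k$ cells, as one sees by walking around a spanning tree. The probability that $\mathcal S$ has a component with more than $k$ cells is thus at most $n(2\cdot9^d/k)^k\to0$. From now on, let all components have at most $k$ cells.

*Proof of (i).* Expanding $R=Q-\underline Q$ and applying Lemma 10.1 to each subset of $\mathcal C$ gives
$$\|\bar R^1_{\mathcal C}-\bar R^{-1}_{\mathcal C}\|_1\le k^k\,2^k\,k^{-4k}\le k^{-2k}.\tag{10.5}$$
The sum over all components is at most $nk^{-2k}\to0$.

*Proof of (ii).* On $\Omega_J$ we have $Q^0_{J,u}/R^0_{J,u}\le4k$. So (10.3) gives
$$R^{\pm1}_{J,u}=R^0_{J,u}\big(1\pm S'_{J,u}+O(k\zeta^2)\big),\qquad|S'_{J,u}|\lesssim k\zeta.$$
Multiply over $J\in\mathcal C$, noting that $k^2\zeta\le1/k$. When the two signs are averaged, the linear terms cancel. Averaging also over $U$, we obtain on $\bigcap_{J\in\mathcal C}\Omega_J$
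$$\Big|\tfrac12\big(\bar R^1_{\mathcal C}+\bar R^{-1}_{\mathcal C}\big)-\bar R^0_{\mathcal C}\Big|\lesssim k^4\zeta^2\,\bar R^0_{\mathcal C}.$$
By (10.2), the complement of this event has probability at most $k^{2-4k}$ under each of the three laws. Together with (10.5), this bounds the squared Hellinger distance:
$$d_H^2(\bar R^1_{\mathcal C},\bar R^0_{\mathcal C})\lesssim k^8\zeta^4+k^{-2k}=k^{16}\lambda^2+k^{-2k}.$$
The distance is zero if $\chi$ vanishes on $\mathcal C$, so at most $N$ components contribute. Squared Hellinger distance is subadditive over products. The total is therefore $O(Nk^{16}\lambda^2+nk^{-2k})$, which tends to zero. □
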